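# Prescribing the Limits of the Gradient-Projection Algorithm: A Sharp Dimension Bound and a Gap from Averaged Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Because each step of the gradient-projection algorithm (GPA) is averaged, its limit depends nonexpansively on the initial guess. We ask how much more can be said in dimension $n$, for stepsizes bounded away from $0$ and $2/L$. Fix a compact convex solution set, finitely many initial guesses, and target limits consistent with nonexpansiveness. We show that some smooth convex problem in $\mathbb R^n$ attains the targets with error $O(1/n)$, and we exhibit nine initial guesses in $\mathbb R^4$ for which this order is optimal. For iterates of a general averaged mapping with a fixed averaging constant, the optimal order is $n^{-3/2}$, up to a logarithmic factor. The sharp bound for the GPA therefore cannot follow from averagedness alone.

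**Keywords** Gradient-projection algorithm · Averaged mapping · Nonexpansive retraction · Selection of minimizers · Dimension bound

## 1 Introduction

When a convex minimization problem has many solutions, the gradient-projection algorithm (GPA) [1] selects one of them. Xu [2] proved convergence of the GPA by writing each step as an averaged mapping. He identified the limits of its viscosity and regularized modifications, but for the GPA itself his Theorem 4.1 says only that the limit is a solution.

The averaged mapping approach does restrict the selection. If $S$ is the solution set and the initial guesses $u_i$ lead, with common stepsizes, to the limits $v_i$, then

$$\|v_i-v_j\|\le\|u_i-u_j\|,\qquad \|v_i-z\|\le\|u_i-z\|\quad(z\in S).\tag{1}$$

We determine how far (1) is from a complete description. We fix a compact convex set $S\subset\mathbb R^d$ and finitely many pairs satisfying (1), and we look for a problem in $\mathbb R^n\supset\mathbb R^d$ whose limits are close to the $v_i$. Stepsizes stay a fixed distance from the ends of the admissible interval.

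Our main example consists of nine pairs in $\mathbb R^4$. Every problem in $\mathbb R^n$ misses one of its targets by at least $c/n$. Conversely, an error $O(1/n)$ is attainable for every finite family satisfying (1). If the GPA is replaced by the iteration of an $\alpha$-averaged mapping, with $\alpha\ge1/2$ fixed, the best error in the same example lies between $cn^{-3/2}$ and $M(\log n/n)^{3/2}$.

The closest earlier results known to us concern implicit regularization. Suggala et al. [3] showed that a convex gradient flow need not reach the nearest minimizer. Dauber et al. [4] proved this for fixed stepsizes and excluded broad classes of regularizers as explanations of the selection. Those results rule out selection rules as valid for *all* objectives. Our example is a rule consistent with (1) that holds for *no* objective in any finite dimension. A different dimension-dependent restriction is known for single orbits: steepest descent curves have bounded length [5], as do GPA orbits with stepsizes at most $1/L$ [6]. We apply the sublevel-set inequality behind those results to several orbits at once.

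Our constructions use the device, familiar from Hundal's example [7] and its successors [8], of guiding a point along a curve by many small projections. There is also an analogy with [9], where a fixed quantum task can be performed arbitrarily well only in unbounded dimension.

Sect. 2 fixes the setting. Sect. 3 contains the example and both lower bounds. The upper bounds are proved in Sect. 4 for the GPA and in Sect. 5 for averaged mappings. Sect. 6 concludes.

## 2 Preliminaries

Let $C\subset\mathbb R^n$ be closed and convex, and let $f:\mathbb R^n\to\mathbb R$ be convex with an $L$-Lipschitz gradient. For the problem

$$\min_{x\in C}f(x),\tag{2}$$

assumed solvable, we consider the GPA

$$x_{k+1}=\mathrm{Proj}_C(x_k-\gamma_k\nabla f(x_k)),\qquad \mu\le\gamma_kL\le2-\mu.\tag{3}$$

The number $\mu\in\,]0,1]$ is fixed throughout.

A mapping $T$ is $\alpha$-averaged if $T=(1-\alpha)I+\alpha V$ with $V$ nonexpansive and $0<\alpha<1$. The case $\alpha=1/2$ is firm nonexpansiveness. Such a mapping satisfies

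$$\|Tx-z\|^2\le\|x-z\|^2-\frac{1-\alpha}{\alpha}\|Tx-x\|^2,\qquad z\in\mathit{Fix}\,T.\tag{4}$$

**Theorem 2.1** ([2, Proposition 3.3, Theorem 4.1 and its proof]) *In $\mathbb R^n$, the iterates of an averaged mapping having a fixed point converge to a fixed point. For $0<\gamma L<2$, the mapping $\mathrm{Proj}_C(I-\gamma\nabla f)$ is $((2+\gamma L)/4)$-averaged, and its fixed points are the solutions of* (2)*. The sequence* (3) *converges to a solution.*

We also use two standard facts [10]. A nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends nonexpansively to $\mathbb R^n$ (Kirszbraun's theorem). If nonexpansive mappings have a common fixed point, then a convex combination of them with positive weights fixes exactly their common fixed points.

**Lemma 2.1** *For all $z\in C$,*

$$\gamma_k\big(f(x_{k+1})-f(z)\big)\le\langle x_k-x_{k+1},x_k-z\rangle.\tag{5}$$

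*In particular, $\{f(x_k)\}_{k\ge1}$ is nonincreasing.*

*Proof* Convexity and smoothness give
$$f(x_{k+1})-f(z)\le\langle\nabla f(x_k),x_{k+1}-z\rangle+\tfrac L2\|x_{k+1}-x_k\|^2.$$
The projection inequality gives $\gamma_k\langle\nabla f(x_k),x_{k+1}-z\rangle\le\langle x_k-x_{k+1},x_{k+1}-z\rangle$. Combine these and use $\gamma_kL\le2$. □

**Definition 2.1** A *prescription* consists of a nonempty compact convex set $S\subset\mathbb R^d$, points $u_1,\dots,u_m\in\mathbb R^d$, and points $v_1,\dots,v_m\in S$ satisfying (1). We regard $\mathbb R^d$ as a subspace of $\mathbb R^n$ for $n\ge d$. If an iteration started at $u_i$ converges to $x^i_\infty$, its *error* is $\max_i\|x^i_\infty-v_i\|$.

By Kirszbraun's theorem followed by $\mathrm{Proj}_S$, condition (1) says precisely that some nonexpansive retraction onto $S$ maps each $u_i$ to $v_i$.

## 3 A Nine-Point Example

**Example 3.1** Let
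$$S=\{z\in\mathbb R^4:\ \|z\|\le3,\ \ z_1,z_2,z_3\ge0,\ \ |z_4|\le z_1+z_2+z_3\},$$
and take the following pairs.

| $i$ | $u_i$ | $v_i$ |
|---|---|---|
| 1 | $(-1,1,0,0)$ | $(1,1,0,0)$ |
| 2 | $(1,-1,0,0)$ | $(1,1,0,0)$ |
| 3 | $(-1,-1,1,-1)$ | $(0,0,2,0)$ |
| 4 | $(-1,-1,1,1)$ | $(0,0,2,0)$ |
| 5 | $-v_5$ | $(0,0,1,0)$ |
| 6 | $-v_6$ | $(1,0,1,0)$ |
| 7 | $-v_7$ | $(0,1,1,0)$ |
| 8 | $-v_8$ | $(1,1,1,1)$ |
| 9 | $-v_9$ | $(1,1,1,-1)$ |

We have $v_i\in S$, $\|u_i\|=\|v_i\|$, and $\langle v_i-u_i,z\rangle\ge0$ on $S$. This gives the second part of (1). The first part is equivalent to $\Delta_{ij}:=\langle v_i,v_j\rangle-\langle u_i,u_j\rangle\ge0$. These numbers vanish for $i,j\ge5$, and the first four rows of $(\Delta_{ij})$ are
$$\begin{pmatrix}0&4&0&0&0&0&2&2&2\\4&0&0&0&0&2&0&2&2\\0&0&0&2&3&2&2&0&2\\0&0&2&0&3&2&2&2&0\end{pmatrix}.$$
Thus the data form a prescription.

**Theorem 3.1** *Consider Example* 3.1 *and any problem* (2) *in $\mathbb R^n$ whose solution set contains $S$. The error of the GPA* (3) *is at least $c/n$, where $c>0$ depends only on $\mu$. This holds even if the nine orbits use different stepsize sequences.*

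**Theorem 3.2** *Consider Example* 3.1 *and any $\alpha$-averaged mapping $T$ on $\mathbb R^n$ with $S\subset\mathit{Fix}\,T$. The error of the iteration $x_{k+1}=Tx_k$ is at least $cn^{-3/2}$, where $c>0$ depends only on $\alpha$.*

The example forces the sum of the first two orbits to resemble a continuous curve with orthogonal increments. Such a curve, a crinkled arc [11], exists only in infinite dimension. We need two lemmas to make this quantitative. In this section, the constants implied by $O(\cdot)$ depend only on $\mu$ or $\alpha$.

**Lemma 3.1** *Let $p_i(t)\in\mathbb R^n$, $t=0,1,\dots$, satisfy $p_i(0)=u_i$ and, for all $i,j,t$ and $z\in S$,*

$$\begin{aligned}\langle u_i,u_j\rangle-O(\varepsilon)&\le\langle p_i(t),p_j(t)\rangle\le\langle v_i,v_j\rangle+O(\varepsilon),\\ \langle u_i,z\rangle-O(\varepsilon)&\le\langle p_i(t),z\rangle\le\langle v_i,z\rangle+O(\varepsilon).\end{aligned}\tag{6}$$

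*Put*
$$X_t=p_1(t)+p_2(t),\qquad Y_t=p_3(t)+p_4(t)-p_5(t)-(u_3+u_4-u_5).$$
*Then $X_0=Y_0=0$ and $\|X_t-Y_t\|^2=O(\varepsilon)$.*

*Proof* Each of the following five combinations is zero:
$$\begin{gathered}u_1+u_5-u_6-(0,1,0,0),\qquad u_2+u_5-u_7-(1,0,0,0),\\ 2u_3-u_8-3(0,0,1,-1)+(1,1,0,-2),\\ 2u_4-u_9-3(0,0,1,1)+(1,1,0,2),\\ u_8+u_9+2u_5-2u_6-2u_7.\end{gathered}$$
Within each combination, any two indices satisfy $\Delta_{ij}=0$. Moreover, each vector written in coordinates belongs to $S$ and is orthogonal to $v_i-u_i$ for every index $i$ in that combination.

By (6), replacing each $u_i$ by $p_i(t)$ therefore changes the Gram matrix of the vectors involved by $O(\varepsilon)$. The resulting combinations $r_1,\dots,r_5$ satisfy $\|r_l\|^2=O(\varepsilon)$. Finally,
$$X_t-Y_t=r_1+r_2-\tfrac12(r_3+r_4+r_5).\qquad\square$$

The determinant argument in the next proof is the one used to bound the eluder dimension of linear classes [12].

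**Lemma 3.2** *Let $X_t,Y_t\in\mathbb R^n$ with $X_0=Y_0=0$, and let $\delta>0$. Assume that*

(i) *$\|X_t-Y_t\|^2\le\delta$ and $\|X_{t+1}-X_t\|^2\le\delta$ for all $t$;*

(ii) *whenever $0=t_0\le t_1\le\dots\le t_k$ and $2\le k\le8n$,*
$$\sum_{j=1}^{k-1}\langle X_{t_j}-X_{t_{j-1}},\,Y_{t_k}-Y_{t_{k-1}}\rangle^2\le\delta^2.$$

*Then $\|Y_t\|^2\le584\,n\delta$ for all $t$.*

*Proof* Let $t_0=0$. As long as possible, let $t_k$ be the first $t>t_{k-1}$ with $\|X_t-X_{t_{k-1}}\|\ge4\sqrt\delta$. Denote the increments of $X$ and $Y$ over $[t_{k-1},t_k]$ by $a_k$ and $b_k$. By (i), $\|a_k-b_k\|\le2\sqrt\delta$, and
$$\|a_k\|\le5\sqrt\delta,\qquad\|b_k\|\le7\sqrt\delta,\qquad\langle a_k,b_k\rangle\ge8\delta.$$
Put $B_k=\delta I+\sum_{j\le k}a_ja_j^\top$. For $k\le8n$, (ii) gives $b_k^\top B_{k-1}b_k\le50\delta^2$. The Cauchy–Schwarz inequality then yields
$$\frac{\det B_k}{\det B_{k-1}}=1+a_k^\top B_{k-1}^{-1}a_k\ge1+\frac{64}{50}>2.$$
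If $t_{8n}$ existed, we would obtain the contradiction
$$(256\delta)^n\le\det B_{8n}\le(\operatorname{tr}B_{8n}/n)^n\le(201\delta)^n.$$

Hence the $t_k$ divide any interval $[0,t]$ into at most $8n$ pieces. On a piece $[r,s]$, the increments $a$ of $X$ and $b$ of $Y$ satisfy $\langle a,b\rangle\le35\delta$. Also $\langle X_r,b\rangle\le\delta$, by (ii) with $k=2$. Therefore
$$\|Y_s\|^2-\|Y_r\|^2=2\langle X_s,b\rangle+\|X_s-Y_s\|^2-\|X_s-Y_r\|^2\le73\delta.$$
Summing over the pieces proves the lemma. □

In both proofs below, $\varepsilon\in\,]0,1/2]$ is any upper bound for the error. If there is none, there is nothing to prove. The sequences $p_i(t)$ will converge to $x^i_\infty$, so $\lim_tY_t$ will lie within $3\varepsilon$ of $(2,2,0,0)$. Lemma 3.2 will then give

$$584\,n\delta\ge1.\tag{7}$$

*Proof of Theorem 3.1* Normalize so that $L=1$ and $\min_Cf=0$.

(1°) *Estimates along one orbit.* Let $\{x^i_k\}$ start at $u_i$. Since $0\in S$, the norms $\|x^i_k\|$ are nonincreasing. Since $\|u_i\|=\|v_i\|$, their squares decrease by $O(\varepsilon)$ in total. Thus (4) gives $\sum_k\|x^i_{k+1}-x^i_k\|^2=O(\varepsilon)$, and the nonnegative numbers
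$$\sigma^i_k:=\langle x^i_k-x^i_{k+1},x^i_k\rangle=\tfrac12\big(\|x^i_k\|^2-\|x^i_{k+1}\|^2+\|x^i_{k+1}-x^i_k\|^2\big)$$
have sum $O(\varepsilon)$. Applying (5), first with $z=0$ and then with arbitrary $z\in C$, we get

$$\sum_{k\ge1}f(x^i_k)=O(\varepsilon),\qquad\langle x^i_{k+1}-x^i_k,z\rangle\ge-\sigma^i_k-2f(z).\tag{8}$$

(2°) *Ordering the steps by function value.* We advance the orbits one at a time. First each takes its initial step. Afterwards we always advance an orbit whose current value of $f$ is largest. Let $p_i(t)$ be the position of orbit $i$ after $t$ advances in all.

By (8), the largest current value tends to zero. An orbit that is advanced only finitely often has therefore reached a solution. Hence $p_i(t)\to x^i_\infty$ for every $i$.

We claim that there are $\eta_t\ge0$ with $\sum_t\eta_t=O(\varepsilon)$ such that

$$\langle p_i(t+1)-p_i(t),z\rangle\ge-\eta_t\quad\text{for all }z\in S\cup\{p_j(s):1\le j\le9,\ s\ge t\}.\tag{9}$$

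If the advance starts at $x^i_k$ with $k\ge1$, then every such $z$ lies in $C$ and has $f(z)\le f(x^i_k)$. We take $\eta_t=\sigma^i_k+2f(x^i_k)$.

For each of the nine initial steps, (8) gives the bound $-O(\varepsilon)$ when $z\in S$ or $z$ is an iterate of positive index. Replacing $z=x^j_1$ by $z=u_j$ changes the inner product by at most $\|x^i_1-u_i\|\,\|x^j_1-u_j\|=O(\varepsilon)$. This proves the claim.

(3°) *Orthogonality of increments.* By (9), each inner product in the middle of (6) decreases by at most $2\eta_t$ at time $t$. Comparing it with its initial value and its limit proves (6).

Fix $s$ and $j\in\{3,4,5\}$. For $t<s$, the numbers $\langle X_{t+1}-X_t,p_j(s)\rangle$ are at least $-\eta_t$. Their sum is
$$\langle X_s,p_j(s)\rangle\le\langle v_1+v_2,v_j\rangle+O(\varepsilon)=O(\varepsilon).$$
So the sum of their absolute values is $O(\varepsilon)$. Using this at two times $s\le s'$, we find
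$$\sum_{t<s}|\langle X_{t+1}-X_t,Y_{s'}-Y_s\rangle|=O(\varepsilon).$$
Together with (1°) and Lemma 3.1, this verifies the hypotheses of Lemma 3.2 with $\delta=O(\varepsilon)$. Now (7) gives $\varepsilon\ge c/n$. □

*Proof of Theorem 3.2* Put $p_i(t)=T^tu_i$. As in (1°), squared norms decrease by $O(\varepsilon)$ along each orbit, and all squared steps are $O(\varepsilon)$. For points $z,z'$ of the orbits or of $S$, nonexpansiveness and polarization give
$$\langle T^hz,T^hz'\rangle\ge\langle z,z'\rangle-O(\varepsilon),\qquad h\ge0.$$
This inequality and its limit as $h\to\infty$ imply (6). For $t\le s$ and $j\in\{3,4,5\}$, they also imply
$$\langle u_1+u_2,p_j(s-t)\rangle-O(\varepsilon)\le\langle X_t,p_j(s)\rangle\le\langle v_1+v_2,v_j\rangle+O(\varepsilon).$$
Both outer inner products vanish. Hence each term in Lemma 3.2(ii) is $O(\varepsilon^2)$, and that lemma applies with $\delta=O(\varepsilon\sqrt n)$. By (7), $\varepsilon\ge cn^{-3/2}$. □

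**Remark 3.1** Theorem 3.2 covers the relaxed GPA of [2, Theorem 4.2] with constant parameters, since its iteration mapping is averaged.

## 4 An Upper Bound for the Gradient-Projection Algorithm

We now show that no prescription has a worse order of error than Example 3.1.

**Theorem 4.1** *For each prescription there is a constant $M$ with the following property. For every $n\ge d$, there is a convex function $f$ on $\mathbb R^n$ with $1$-Lipschitz gradient and $\arg\min f=S$ such that every GPA* (3) *with $C=\mathbb R^n$ and $L=1$ has error at most $M/n$.*

From now on, implied constants may depend on the prescription. By (1), we may discard repeated points $u_i$ and those lying in $S$.

A *chain ending in $Z$* is a sequence of nonempty compact convex sets $C_1\supset\dots\supset C_r=Z$. We write $\Pi=\mathrm{Proj}_{C_r}\cdots\mathrm{Proj}_{C_1}$. The next three lemmas are stated so as to serve in S.5 as well.

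**Lemma 4.1** *Let $C_1\supset\dots\supset C_r$ be a chain in $\mathbb R^n$, let $G:\mathbb R^n\to C_r$ be nonexpansive, let $B$ be bounded, and let $\eta>0$. There are positive numbers $\kappa_1,\dots,\kappa_r,\kappa$, with sum at most $1/2$, such that*
$$\Phi=\sum_j\kappa_j(I-\mathrm{Proj}_{C_j})+\kappa(I-G)$$
*has the following property. Suppose $x_0\in B$, $0<\gamma_k\le2$, $\sum_k\gamma_k=\infty$, and $x_{k+1}=x_k-\gamma_k\Phi x_k$. Then there is $k_0$ such that $\|x_k-z_k\|\le\eta$ for all $k\ge k_0$, where*
$$z_{k_0}=\Pi x_0,\qquad z_{k+1}=(1-\kappa\gamma_k)z_k+\kappa\gamma_kGz_k.$$

*Proof* Each $I-\gamma_k\Phi$ is a convex combination of $I$, the projections, and $G$. It is therefore nonexpansive and preserves every convex set containing $C_1$.

We use induction on $r$, starting from the empty chain with $\Phi=(I-G)/2$ and $\Pi=I$. Let $\Phi'$ correspond to $C_2,\dots,C_r$, the bounded set $C_1$, and $\eta/2$. Put
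$$\Phi=\tfrac14(I-\mathrm{Proj}_{C_1})+\tau\Phi',\qquad0<\tau\le\tfrac12.$$
Enlarge $B$ to a ball containing $C_1$, of diameter $R$. Then $\|\Phi'\|\le R$ on $B$.

For $\tau=0$, the iterates move along a segment toward $\mathrm{Proj}_{C_1}x_0$. Comparison with that sequence gives
$$\|x_k-\mathrm{Proj}_{C_1}x_0\|\le Re^{-\Gamma_k/4}+\tau R\,\Gamma_k,\qquad\Gamma_k=\sum_{j<k}\gamma_j.$$
Choose $\Gamma>0$, and then $\tau$, so that $Re^{-\Gamma/4}+\tau R(\Gamma+2)\le\eta/2$. At the first $k$ with $\Gamma_k\ge\Gamma$, start a second sequence at $\mathrm{Proj}_{C_1}x_0$, using the same subsequent steps. It stays within $\eta/2$ of the first sequence. It also stays in $C_1$, where $\Phi=\tau\Phi'$, so the induction hypothesis applies to it with stepsizes $\tau\gamma_k$. □

**Lemma 4.2** *Let $Z$ be a nonempty compact convex subset of a Euclidean space $E$. Suppose that finitely many points of $E$ are moved one at a time, in $J$ moves. Assume that each move $p\to p'$ satisfies*

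$$\|p'-z\|\le\|p-z\|\tag{10}$$

*for every $z\in Z$ and every position $z$ occupied by any of the points at any time after that move. Let $D$ be the convex hull of $Z$ and all positions.*

*Then, for every $\eta>0$, there is a chain in $E\oplus\mathbb R^J$ ending in $Z$ with two properties: $\mathrm{Proj}_{C_1}=\mathrm{Proj}_D$ on $E$, and $\Pi$ sends the initial position of each point to within $\eta$ of the projection onto $Z$ of its final position.*

*Proof* Let $w_1,\dots,w_J$ be an orthonormal basis of $\mathbb R^J$. Write the $l$th move as $o_l-b_l\to o_l+b_l$, and replace it by the semicircle
$$Q_l(\theta)=o_l-b_l\cos\theta+\|b_l\|w_l\sin\theta,\qquad0\le\theta\le\pi.$$
Let $Z_l$ be the set of points $z$ for which (10) is assumed at this move. Let $C_{l,\theta}$ be the convex hull of $Z_l$, all later semicircles, and $Q_l([\theta,\pi])$. These sets decrease as $(l,\theta)$ increases lexicographically.

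Condition (10) says that $\langle b_l,z-o_l\rangle\ge0$ on $Z_l$. This inequality extends to the later semicircles, since they project onto segments joining points of $Z_l$. All these points are orthogonal to $w_l$, so they satisfy
$$\langle Q_l'(\theta),z-Q_l(\theta)\rangle=\sin\theta\,\langle b_l,z-o_l\rangle\ge0.$$
For $z=Q_l(\theta')$ with $\theta'\ge\theta$, the left side is $\|b_l\|^2\sin(\theta'-\theta)\ge0$.

Thus, for $h>0$, the projection onto $C_{l,\theta}$ maps $Q_l(\theta)-hQ_l'(\theta)$ to $Q_l(\theta)$. Consequently it maps $Q_l(\theta-h)$ to within $\|b_l\|h^2/2$ of $Q_l(\theta)$. It fixes the current positions of the other points.

Take $C_1$ to be the convex hull of $D$ and all semicircles. It contains $D$ and projects orthogonally onto $D$, which gives the first property. Follow it by the sets $C_{l,\theta}$ with $\theta=h,2h,\dots,\pi$, where $\pi/h$ is an integer, and finally by $Z$. By nonexpansiveness, the accumulated error is at most $\pi h\sum_l\|b_l\|/2$. Choose $h$ small. □

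To prepare the moves, we lift the points $u_i$ slightly. Put $\rho=\sqrt{m+1}$. Choose a differentiable convex function $\psi$ on $\mathbb R^d$, with values $\psi_i=\psi(u_i)$ and tangent affine functions $\ell_i$ at $u_i$, such that

$$\psi\le0\text{ on }S,\qquad\psi_i\ge\rho,\qquad|\psi_i-\psi_j|\ge1,\qquad\psi_j-\ell_i(u_j)\ge2\rho\quad(i\ne j).\tag{11}$$

A large multiple of $\operatorname{dist}(x,S)^2+\tau^2\|x-o\|^2-\tau$ has these properties if the distances $\|u_i-o\|$ are distinct and $\tau>0$ is small. For $\varepsilon>0$, set
$$c_i=(u_i,\sqrt\varepsilon\,\psi_i)\in\mathbb R^{d+1},\qquad P=\operatorname{conv}(S\cup\{c_1,\dots,c_m\}).$$

**Lemma 4.3** *Let $\varepsilon$ be small enough, depending only on the prescription. Let $Z$ be a compact convex subset of a Euclidean space $H\supset\mathbb R^{d+1}$, let $z_1,\dots,z_m\in Z$, and let $N\ge1$ be an integer. Assume that*

(i) *$\|z_i-z_j\|^2\le\|c_i-c_j\|^2+\varepsilon$, and $\|z_i-z\|^2\le\|c_i-z\|^2+\varepsilon$ for $z\in Z$;*

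(ii) *$\|c_i-z_j\|^2-\|z_i-z_j\|^2\le(N-1)\varepsilon$;*

(iii) *the orthogonal projection of $Z$ onto $\mathbb R^{d+1}$ lies in $P$.*

*Then some space containing $H$, of dimension at most $\dim H+2m(N+1)$, contains a chain ending in $Z$ with $\|\Pi u_i-z_i\|=O(\varepsilon)$. The implied constant depends only on the prescription.*

*Proof* (1°) *Positions.* Adjoin orthonormal vectors $g_1,\dots,g_m\perp H$, and put $c_i'=c_i+\sqrt\varepsilon\,g_i$. By (i) and (ii), the pairs $(c_i',z_i)$ satisfy (1) with $Z$ in place of $S$, and
$$K_{ij}:=\|c_i'-z_j\|^2-\|z_i-z_j\|^2\in[0,N\varepsilon].$$
Identify $H\oplus\mathbb R^m$ with the diagonal of its $N$th power, where the squared norm is the average of the squared norms of the components. For $0\le k\le N$, let
$$q_i^k=(z_i,\dots,z_i,c_i',\dots,c_i'),$$
with $k$ copies of $z_i$.

In a further orthogonal space, choose vectors $h_i^k$, $0\le k\le N$, such that
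$$\|h_i^k\|^2=m,\qquad\langle h_i^k,h_j^{k-1}\rangle=\frac{K_{ji}}{2N\varepsilon}\quad(i<j,\ 1\le k\le N),$$
and all other pairs of distinct vectors are orthogonal. They exist because the proposed Gram matrix is diagonally dominant. Define
$$p_i^k=q_i^k+\sqrt\varepsilon\,h_i^k,\qquad p_i^{-1}=c_i-\sqrt\varepsilon\,\rho\,\nu_i,\qquad\nu_i=(-\sqrt\varepsilon\,\nabla\psi(u_i),1)\in\mathbb R^{d+1}.$$
We take $\varepsilon$ so small that $\|\nu_i\|^2\le2$. We make the moves $p_i^{k-1}\to p_i^k$, for $0\le k\le N$ and $1\le i\le m$, in lexicographic order of $(k,i)$. It remains to check (10) and to reach the starting positions $p_i^{-1}$.

(2°) *Moves with $k\ge1$.* For $z\in Z$, condition (10) follows from $\|z_i-z\|\le\|c_i'-z\|$ and $\|h_i^k\|=\|h_i^{k-1}\|$.

For $z=p_j^l$, consider $N(\|p_i^{k-1}-z\|^2-\|p_i^k-z\|^2)$. If $l\ge k$, the $q$-components contribute $K_{ij}$, and the $h$-components contribute
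$$2N\varepsilon\langle h_i^k-h_i^{k-1},h_j^l\rangle\ge-K_{ij}.$$
The only other case is $l=k-1$ with $j>i$. There the $q$-components contribute
$$\|c_i'-c_j'\|^2-\|z_i-c_j'\|^2\ge-K_{ji},$$
and the $h$-components contribute $K_{ji}$. In both cases (10) holds.

(3°) *Moves with $k=0$.* For $(x,\xi)\in\mathbb R^{d+1}$ we have
$$\langle\nu_i,(x,\xi)-c_i\rangle=\xi-\sqrt\varepsilon\,\ell_i(x).$$
By (11), this is nonnegative on $P$. At $p_j^{-1}$, $j\ne i$, it is at least $\sqrt\varepsilon(2\rho-\rho\langle\nu_i,\nu_j\rangle)\ge0$. By (iii), $Z$ and all the $p_j^l$ with $l\ge0$ project into $P$. Hence

$$\langle\nu_i,z-c_i\rangle\ge0\quad\text{for }z\in Z\text{ and for every position }z\text{ other than }p_i^{-1}.\tag{12}$$

These points also satisfy $\langle g_i+h_i^0,z\rangle\ge0$. Since $\|g_i+h_i^0\|=\rho$, we obtain
$$\begin{aligned}\|p_i^{-1}-z\|^2-\|p_i^0-z\|^2={}&\varepsilon\rho^2(\|\nu_i\|^2-1)+2\sqrt\varepsilon\,\rho\langle\nu_i,z-c_i\rangle\\&+2\sqrt\varepsilon\,\langle g_i+h_i^0,z\rangle\ \ge\ 0.\end{aligned}$$

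(4°) *The chain.* Apply Lemma 4.2 with $\eta=\varepsilon$ in the span of $H$ and the positions. This span has dimension at most $\dim H+m(N+1)$, and there are $m(N+1)$ moves. The final position $p_i^N=z_i+\sqrt\varepsilon\,h_i^N$ has projection $z_i$ onto $Z$.

By (12), $p_i^{-1}$ minimizes $\langle\nu_i,\cdot\rangle$ over the set $D$ of that lemma. Since $\psi_i\ge\rho$, it is therefore the projection onto $D$ of
$$\tilde u_i:=c_i-\sqrt\varepsilon\,\psi_i\nu_i=u_i+\varepsilon\psi_i\nabla\psi(u_i).$$
Thus $\|\Pi\tilde u_i-z_i\|\le\varepsilon$. As $\|\tilde u_i-u_i\|=O(\varepsilon)$ and $\Pi$ is nonexpansive, the lemma follows. □

*Proof of Theorem 4.1* Apply Lemma 4.3 with $H=\mathbb R^{d+1}$, $Z=S$, $z_i=v_i$, and $N=O(1/\varepsilon)$. This gives a chain in dimension $O(1/\varepsilon)$ with $\|\Pi u_i-v_i\|=O(\varepsilon)$. We may regard it as a chain in any larger space.

Now apply Lemma 4.1 with $G=\mathrm{Proj}_S$ and $\eta=\varepsilon$. Then $\Phi=\nabla f$ for
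$$f=\tfrac12\sum_j\kappa_j\operatorname{dist}(\cdot,C_j)^2+\tfrac\kappa2\operatorname{dist}(\cdot,S)^2.$$
This function is convex, has a $1$-Lipschitz gradient, and has $\arg\min f=S$. The comparison sequence $\{z_k\}$ is constant, so the error is $O(\varepsilon)$.

For large $n$, take $\varepsilon$ to be a suitable multiple of $1/n$. For the remaining $n$, take $f=\frac12\operatorname{dist}(\cdot,S)^2$ and enlarge $M$. □

## 5 An Upper Bound for Averaged Mappings

The proof of Theorem 3.1 controls a sum of correlations, whereas the proof of Theorem 3.2 controls only each term. General averaged mappings can exploit this difference.

**Theorem 5.1** *For each prescription there is a constant $M$ such that, for every $n\ge\max\{d,2\}$, some firmly nonexpansive mapping $T$ on $\mathbb R^n$ with $\mathit{Fix}\,T=S$ has error at most $M(\log n/n)^{3/2}$.*

To prove this, we need a low-dimensional curve that imitates one with orthogonal increments. The underlying phenomenon is known: a well-chosen set of $n$ frequencies approximates a function with a corner better than the first $n$ frequencies do. It goes back to Ismagilov and Maiorov; see [13].

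**Lemma 5.1** *For small $\delta>0$, put $t_0=\delta^{1/3}$ and $t_1=2\log(1/\delta)$. In a Euclidean space of dimension $O(\delta^{-2/3}\log(1/\delta))$, there are a unit vector $w$ and a smooth curve $a_t$ such that, for $t,s\in[t_0,t_1]$,*

(i) *$\langle a_t,a_s\rangle=e^{-(t+s)/2}\varphi(t-s)$, where $|\varphi(\sigma)-e^{-|\sigma|/2}|\le\delta$ for $|\sigma|\le t_1$;*

(ii) *$A(t):=\langle a_t,w\rangle$ satisfies $|A(t)-e^{-t}|+|A'(t)+e^{-t}|\le\delta e^{-t}$.*

*Proof* Let $R=10\log(1/\delta)$ and periodize:
$$\phi(t):=\sum_{l\in\mathbb Z}e^{-|t+lR|/2}=\sum_{\omega\in(2\pi/R)\mathbb Z}\lambda_\omega\cos\omega t,\qquad\lambda_\omega=\frac1{R(\omega^2+1/4)}.$$
For $0<|t|\le t_1+1$, the function $\phi(t)-e^{-|t|/2}$ and its derivative are $O(\delta^4)$.

Keep the $O(\delta^{-2/3}R)$ terms with $|\omega|\le\Omega:=\delta^{-2/3}$. Discard those with $|\omega|>\delta^{-2}$, whose total weight is $O(\delta^2)$. The remaining terms have total weight $W=O(\delta^{2/3})$. Replace their sum by
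$$\frac WJ\sum_{j=1}^J\cos\omega_jt,$$
where the $\omega_j$ are sampled independently from the remaining frequencies, with probabilities $\lambda_\omega/W$.

By Hoeffding's inequality, the replacement error at a fixed $t$ exceeds $\delta/2$ with probability at most $2\exp(-J\delta^2/(8W^2))$. This error is a $\delta^{-2}$-Lipschitz function of $t$. A union bound over a grid of mesh $\delta^4$ in $[-t_1,t_1]$ shows that $J=O(\delta^{-2/3}\log(1/\delta))$ suffices. We obtain a sum $\varphi(t)=\sum_\omega\lambda'_\omega\cos\omega t$ that satisfies the estimate in (i), with $\lambda'_\omega\ge0$ and with $\lambda'_\omega=\lambda_\omega$ for $|\omega|\le\Omega$.

Use one complex coordinate for each frequency occurring in $\varphi$, with the real inner product. Define
$$a_t=e^{-t/2}\big(\sqrt{\lambda'_\omega}\,e^{\mathrm i\omega t}\big)_\omega,\qquad w=\big(\sqrt{\lambda_\omega}\,e^{-\delta(\omega^2+1/4)/2}\,\mathbf 1_{|\omega|\le\Omega}\big)_\omega.$$
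Then (i) holds. Since $\|w\|^2\le e^{-\delta/4}\phi(0)<1$, we can make $w$ a unit vector by adding one coordinate, in which $a_t$ is zero.

Let $\xi$ be a standard normal variable. Uniformly on $[t_0,t_1]$, for both the functions and their first derivatives,
$$e^{t/2}A(t)=e^{-\delta/8}\,\mathbb E\,\phi(t+\sqrt\delta\,\xi)+O(\delta^4)=e^{-t/2}+O(\delta^4).$$
The first equality restores the frequencies $|\omega|>\Omega$, which are negligible because $\delta\Omega^2=\delta^{-1/3}$. The second uses the identity $e^{-\delta/8}\,\mathbb E\,e^{-\sqrt\delta\,\xi/2}=1$ and the bound $2\exp(-\delta^{-1/3}/2)$ for the probability that $|\sqrt\delta\,\xi|\ge t_0$. Since $e^{-t}\ge\delta^2$ on $[t_0,t_1]$, (ii) follows. □

*Proof of Theorem 5.1* Let $\varepsilon$ be small, and let $c_i$ be as in Sect. 4. By (1) and (11),
$$K_i(z):=\|c_i-z\|^2-\|v_i-z\|^2\ge\varepsilon\qquad(z\in S),$$
$$E_{ij}:=\|c_i-c_j\|^2-\|v_i-v_j\|^2\ge\varepsilon\qquad(i\ne j).$$
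Put $E_{ii}=0$. Apply Lemma 5.1 with $\delta=\theta\varepsilon$, where $\theta>0$ will be a small constant depending only on the prescription.

Let $H$ be the tensor product of the space in that lemma with $\mathbb R^{d+1}$, and identify $x\in\mathbb R^{d+1}$ with $w\otimes x$. Define
$$p_i(t)=v_i+a_t\otimes(c_i-v_i),\qquad Z=\operatorname{conv}\big(S\cup\{p_i(t):1\le i\le m,\ t_0\le t\le t_1\}\big).$$

(1°) *Distances decrease along the curves.* Let $t_0\le t\le s\le t_1$ and $z\in S$. Expanding the squares and using Lemma 5.1, we find

$$\begin{aligned}Q_{ij}(t,s)&:=\|p_i(t)-p_j(s)\|^2-\|v_i-v_j\|^2\\&\phantom{:}=(e^{-t}-e^{-s})K_i(v_j)+e^{-s}E_{ij}+O(\delta e^{-t}),\\ Q_i(t,z)&:=\|p_i(t)-z\|^2-\|v_i-z\|^2=e^{-t}K_i(z)+O(\delta e^{-t}).\end{aligned}\tag{13}$$

In these expansions, the terms quadratic in $a$ are multiplied by $e^{-h}$ when both times increase by $h$. The linear terms are bounded multiples of $A(t)$ and $A(s)$. Hence Lemma 5.1(ii) gives
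$$(\partial_t+\partial_s)Q_{ij}=-Q_{ij}+O(\delta e^{-t}),\qquad\partial_tQ_i=-Q_i+O(\delta e^{-t}).$$
For $i\ne j$, both derivatives are at most $-\varepsilon e^{-t}+O(\delta e^{-t})$, which is negative for small $\theta$. For $i=j$ there are no linear terms, so $(\partial_t+\partial_s)Q_{ii}=-Q_{ii}\le0$. The estimate for $\partial_tQ_i$ holds for every $i$.

It follows that, for small $h>0$, the assignments
$$p_i(t)\mapsto p_i(t+h)\quad(t_0\le t\le t_1-h),\qquad z\mapsto z\quad(z\in S)$$
define a nonexpansive mapping.

(2°) *Reaching the curves.* We check the hypotheses of Lemma 4.3 for $z_i=p_i(t_0)$. If we set $p_i(0)=c_i$, then (13) also holds for $t=0$ and $s\in\{0\}\cup[t_0,t_1]$, by Lemma 5.1(ii). Therefore
$$\begin{aligned}\|c_i-c_j\|^2-\|z_i-z_j\|^2&=(1-e^{-t_0})E_{ij}+O(\delta),\\ \|c_i-p_j(s)\|^2-\|z_i-p_j(s)\|^2&=(1-e^{-t_0})K_i(v_j)+O(\delta)\qquad(t_0\le s\le t_1),\\ \|c_i-z\|^2-\|z_i-z\|^2&=(1-e^{-t_0})K_i(z)+O(\delta)\qquad(z\in S).\end{aligned}$$
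The function $z\mapsto\|c_i-z\|^2-\|z_i-z\|^2$ is affine, so these identities give hypothesis (i) once $\theta$ is small. We now fix $\theta$. Hypothesis (ii) holds with $N=O(t_0/\varepsilon)=O(\varepsilon^{-2/3})$. Hypothesis (iii) holds because $0\le A(t)\le1$ on $[t_0,t_1]$.

We obtain a chain ending in $Z$, with $\|\Pi u_i-p_i(t_0)\|=O(\varepsilon)$, in any dimension $n$ that is at least a suitable multiple of $\varepsilon^{-2/3}\log(1/\varepsilon)$.

(3°) *The mapping.* Extend the mapping from (1°) nonexpansively to $\mathbb R^n$, and compose the extension with $\mathrm{Proj}_Z$ to get $G_0$. Put
$$G=(1-h^2)G_0+h^2\mathrm{Proj}_S.$$
Then $G$ maps into $Z$ and $\mathit{Fix}\,G=S$. For $0<\kappa\le1$ and $t_0\le t\le t_1-h$, Taylor's formula gives
$$\|(1-\kappa)p_i(t)+\kappa Gp_i(t)-p_i(t+\kappa h)\|\le M_\varepsilon\kappa h^2,$$
with $M_\varepsilon$ independent of $\kappa$ and $h$.

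Start the iteration of $(1-\kappa)I+\kappa G$ at $p_i(t_0)$. After at most $t_1/(\kappa h)$ steps, it is within $M_\varepsilon t_1h$ of some $p_i(t)$ with $t\ge t_1-h$. At such a point, $\|p_i(t)-v_i\|=O(e^{-t_1/2})=O(\varepsilon)$. Fix $h$ so that $M_\varepsilon t_1h\le\varepsilon$. Since $v_i$ is a fixed point, all later iterates stay within $O(\varepsilon)$ of $v_i$, uniformly in $\kappa$. By nonexpansiveness, the same is true when the iteration starts at $\Pi u_i$.

Finally, apply Lemma 4.1 to this chain and this $G$, with $\eta=\varepsilon$, and put $T=I-\Phi$. The mapping $T$ is a convex combination of nonexpansive mappings in which $I$ has weight at least $1/2$. It is thus firmly nonexpansive, and $\mathit{Fix}\,T=S$. By Lemma 4.1 with $\gamma_k=1$, its error is $O(\varepsilon)$.

For large $n$, take $\varepsilon$ to be a suitable multiple of $(\log n/n)^{3/2}$. For the remaining $n$, take $T=\mathrm{Proj}_S$ and enlarge $M$. □

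**Corollary 5.1** *Let $S$ and $u_1,\dots,u_9$ be as in Example* 3.1. *There is $c=c(\mu)>0$ such that, for every sufficiently large $n$, some firmly nonexpansive mapping $T$ on $\mathbb R^n$ with $\mathit{Fix}\,T=S$ has the following properties.*

(i) *Every GPA* (3) *in $\mathbb R^n$ with solution set $S$ misses at least one of the nine points $\lim_kT^ku_i$ by $c/n$ or more.*

(ii) *A GPA* (3) *with solution set $S$ that has exactly these nine limits requires dimension at least $c(n/\log n)^{3/2}$.*

*Proof* Take $T$ from Theorem 5.1. Both assertions follow from Theorem 3.1 and the triangle inequality. □

## 6 Conclusions

For finitely many initial guesses and a compact convex solution set, the inequalities (1) describe the limits of the GPA (3) in $\mathbb R^n$ up to an error $O(1/n)$. Example 3.1 shows that this order is sharp, and that (1) can hold for data realized in no finite dimension.

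In the same example, firmly nonexpansive mappings achieve error $n^{-3/2}$, up to a logarithmic factor. They are $\alpha$-averaged for every $\alpha\in[1/2,1[$, which includes all the constants in Theorem 2.1. So the averaged mapping approach, although it proves convergence of the GPA, cannot by itself give the sharp restriction on its limits.

We have not determined whether the logarithm in Theorem 5.1 can be removed, or whether Theorem 3.1 holds with a constant independent of $\mu$.
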